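\documentclass[english]{scrartcl}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{Improper fits in variational sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational sampling estimates the moments of a distribution by those of an exponentiated quadratic fitted at $N$ points. Nothing forces this fit to be integrable, and this paper asks how often it is not. For Bayesian logistic regression with points drawn from the Laplace approximation, the probability is shown to be $N^{-3\gamma+o(1)}$ in every dimension $d\geq 2$. Here $\gamma$ is explicit, and $N^{-\gamma+o(1)}$ is the probability that importance sampling makes a gross error. Gross errors of variational sampling obey the same cube law, which extends to Lipschitz concave log-likelihoods: the fit withstands any two outlying points, however heavy, and can be destroyed by three. For more general Gaussian-type tails, the cube is replaced by a sharp square bound. Deterministic rules are also treated. They need exponentially many points in $d$ to guarantee an integrable fit, even for nearly Gaussian targets.
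\end{abstract}

\section{Introduction}

Bayesian computation often comes down to finding the mass, mean and variance of an unnormalized density $p$ on $\mathbb{R}^d$. Importance sampling (IS) draws points from a window density $\pi$ and forms averages weighted by $p/\pi$. Variational sampling (VS), introduced by Roche \cite{Roche}, uses the same points to fit a function $e^{-U}$ with $U$ quadratic, and reports the moments of the fit. It is exact for Gaussian targets. Roche proves that the fit exists, is unique and satisfies a central limit theorem, and finds it more accurate than IS in logistic regression. However, the fit has moments only if the Hessian of $U$ is positive definite, a condition which is neither imposed nor examined in \cite{Roche}.

A similar difficulty is known in least squares. Den Hertog, de Klerk and Roos \cite{HKR} showed that the quadratic regression of a convex function on finitely many points is convex in one variable, but need not be in several. Le Fay, Chopin and Barthelm\'e \cite{LCB} note that regression on the log-density can give non-normalizable approximations, and avoid them by controlling step sizes. In VS the points also carry importance weights, which are typically heavy-tailed when $\pi$ is the Laplace approximation.

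The effect of such weights on IS is well studied \cite{CD,DJKW}. As for any heavy-tailed sum, a large deviation is caused by a single large term \cite{Nagaev}. For other functionals, one expects the exponent of a rare event to count the outliers needed to produce it. This principle is familiar from heavy-tailed large deviations \cite{RBZ} and from the link between tail behavior and breakdown points in robust regression \cite{HJKP}. To our knowledge, no such count is known for VS, nor any rate for the probability that its fit is not integrable.

This paper shows that, for Lipschitz concave log-likelihoods, the count is three. It does not depend on the dimension, although the fit has $(d+1)(d+2)/2$ parameters. Gross errors are thus far rarer for VS than for IS, an advantage that asymptotic variances do not reveal. On the other hand, VS returns no estimate at all with a probability that decays only polynomially. We also give a simple remedy, and show that deterministic points do not provide one unless their number is exponential in the dimension.

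\section{Proper and improper fits}

Write the target as $p=e^{-V}$. Let $\mathcal{P}$ be the space of polynomials of degree at most two, $n$ its dimension, and $\|U\|$ the Euclidean norm of the coefficients of $U\in\mathcal{P}$. An integration rule is a measure $\nu=\sum_{k=1}^N\nu_k\delta_{x_k}$ with positive weights. The VS cost function is:
\begin{equation}
\label{eq:cost}
L(U)=\int p\,\ell(V-U)\,d\nu,\qquad \ell(s)=e^s-1-s\geq 0 .
\end{equation}
If no nonzero element of $\mathcal{P}$ vanishes at all the points, $L$ has a unique minimizer $\hat U$ \cite[Proposition~2.1]{Roche}. The fit $\hat q=e^{-\hat U}$ satisfies:
\begin{equation}
\label{eq:normal}
\int f\hat q\,d\nu=\int fp\,d\nu\qquad\text{for all } f\in\mathcal{P}.
\end{equation}

Let $\mathcal{P}_+\subset\mathcal{P}$ be the open set of polynomials with positive definite Hessian. We call the fit {\em proper} if $\hat U\in\mathcal{P}_+$, which is equivalent to $\int\hat q\,dx<\infty$. Following \cite{Roche}, we measure error by the excess Kullback-Leibler divergence:
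$$
\mathcal{E}(U)=D(q_\star\|e^{-U}),\qquad
D(q_1\|q_2)=\int\Big(q_1\log\frac{q_1}{q_2}-q_1+q_2\Big)dx,
$$
where $q_\star$ is the Gaussian with the mass, mean and variance of $p$. Outside $\mathcal{P}_+$ we have $\mathcal{E}=\infty$. The closed form of $D$ for Gaussians shows that $\mathcal{E}$ is continuous on $\mathcal{P}_+$ and has compact sublevel sets. We write $\mathcal{E}_{\rm VS}=\mathcal{E}(\hat U)$, and $\mathcal{E}_{\rm IS}$ for the error of the Gaussian whose mass, mean and variance are those of $p\nu$.

On the line, a classical sign change argument gives the analogue of the positive result of \cite{HKR}.

\begin{proposition}
\label{prop:line}
If $d=1$, $V$ is strictly convex and the rule has at least three distinct points, then the fit is proper.
\end{proposition}

\begin{proof}
Otherwise $V-\hat U$ is strictly convex and has at most two zeros. Away from these zeros, some $f\in\mathcal{P}$ has the same strict sign as $V-\hat U$, hence as $\hat q-p$. Then $\int f(\hat q-p)\,d\nu>0$, contradicting (\ref{eq:normal}).
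\end{proof}

\section{Random sampling}

Let $x_1,\ldots,x_N$ be drawn independently from a Gaussian window $\pi$, with $\nu_k=1/(N\pi(x_k))$. Both methods are affine equivariant, so we take $\pi=\mathcal{N}(0,I)$. In this section the target is fixed and $N\to\infty$. Constants $c,C>0$ may depend on the target and may change from line to line.

We consider targets that decay more slowly than the window in some direction, under one of two conditions.
\begin{itemize}
\item[(T)] $V$ is locally Lipschitz with $|\nabla V(x)|\leq C(1+|x|)$ almost everywhere. For some $\lambda\in(0,1)$ and some unit vector $v$,
$$
V(x)\geq\tfrac{\lambda}{2}|x|^2-C(1+|x|)\quad(x\in\mathbb{R}^d),\qquad
V(tv)\leq\tfrac{\lambda}{2}t^2+C(1+t)\quad(t\geq0).
$$
\item[(L)] $p$ is integrable and $V(x)=\frac12x^\top\Lambda x+g(x)$, where $g$ is Lipschitz and $\Lambda$ is symmetric with smallest eigenvalue $\lambda\in[0,1)$. We denote by $v$ a corresponding unit eigenvector.
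\end{itemize}
Condition (L) with $\lambda>0$ implies (T). Set:
$$
\gamma=\frac{\lambda}{1-\lambda},\qquad r=\sqrt{\frac{2\log N}{1-\lambda}},
$$
so that $e^{-\lambda r^2/2}=N^{-\gamma}$ and $e^{O(r)}=N^{o(1)}$. The identity
\begin{equation}
\label{eq:weight}
\log\nu_k=\frac{\lambda}{2}|x_k|^2+\frac{1-\lambda}{2}\big(|x_k|^2-r^2\big)+{\rm const}
\end{equation}
shows that $r$ is the distance at which one point starts to outweigh the rest of the sample.

\subsection{Upper bounds}

We first check that the central part of the sample confines any polynomial of small cost.

\begin{proposition}
\label{prop:confine}
Assume (T) or (L). Outside an event of probability at most $Ce^{-cN}$, all $U\in\mathcal{P}$ satisfy:
\begin{equation}
\label{eq:coercive}
\|U\|\leq C(1+L(U)),\qquad \int U^2p\,d\nu\geq c\|U\|^2 .
\end{equation}
Moreover, for each $M$ there is $K<\infty$ such that, outside an event of exponentially small probability, $L(U)\leq M$ implies $\mathcal{E}(U)\leq K$.
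\end{proposition}

\begin{proof}
Take disjoint small balls around $n$ points at which quadratic interpolation is uniquely solvable. Then $\sum_i|U(z_i)|\geq c\|U\|$ for any choice of one point $z_i$ in each ball. Except with exponentially small probability, each ball receives at least $cN$ sampled points, and these have $\nu_kp(x_k)\geq c/N$. Since $\ell(s)\geq|s|-1$, this gives (\ref{eq:coercive}).

Let $S=\{U:\|U\|\leq C(1+M)\}$, and consider the compact sets:
$$
S_\rho=\Big\{U\in S:\ \int_{|x|\leq\rho}p\,\ell(V-U)\,dx\leq M+1\Big\}.
$$
They decrease with $\rho$. Any $U$ in their intersection has $D(p\|e^{-U})<\infty$, hence lies in $\mathcal{P}_+$. As $\mathcal{P}_+$ is open, we may fix $\rho$ such that $S_\rho\subset\mathcal{P}_+$. On $|x|\leq\rho$, the function $p\,\ell(V-U)/\pi$ is bounded and Lipschitz in $U\in S$, uniformly in $x$. By Hoeffding's inequality on a finite net of $S$, the integral defining $S_\rho$ is within $1$ of its sample version for all $U\in S$, except with exponentially small probability. Then $L(U)\leq M$ implies $U\in S_\rho$, and we take $K=\max_{S_\rho}\mathcal{E}$.
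\end{proof}

It therefore suffices to exhibit one polynomial of bounded cost. A point at which $U=V$ contributes nothing to (\ref{eq:cost}), whatever its weight, so we look for a polynomial that interpolates the outliers.

\begin{proposition}
\label{prop:upper}
Under (T), there is $K_0<\infty$ such that:
$$
\mathbb{P}(\mathcal{E}_{\rm IS}>K_0)\leq N^{-\gamma}e^{Cr},\qquad
\mathbb{P}(\mathcal{E}_{\rm VS}>K_0)\leq N^{-2\gamma}e^{Cr}.
$$
Under (L) with $\lambda>0$, one can choose $K_0$ so that $\mathbb{P}(\mathcal{E}_{\rm VS}>K_0)\leq N^{-3\gamma}e^{Cr}$.
\end{proposition}

\begin{proof}
Let $F(x)=\exp(-\frac{\lambda}{2}|x|^2+A(1+|x|))$, where the constant $A$ is chosen below, and put $a=(A+2)/(1-\lambda)$. Call $x_k$ an {\em outlier} if $|x_k|>r-a$. The probability that there are $j$ or more outliers is at most:
\begin{equation}
\label{eq:count}
\big(N\,\mathbb{P}(|x_1|>r-a)\big)^j\leq N^{-j\gamma}e^{Cr},\qquad j=1,2,3.
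\end{equation}
Let $T$ be the sum of $\nu_kF(x_k)$ over the points that are not outliers. Its mean is at most $\int F$, and by (\ref{eq:weight}) its terms lie in $[0,e^{-r}]$ for large $N$. Using $e^s\leq1+2s$ on $[0,1]$, we get $\mathbb{E}\exp(e^rT)\leq\exp(2e^r\int F)$. Hence, with $M=1+2\int F$,
\begin{equation}
\label{eq:chernoff}
\mathbb{P}(T>M)\leq\exp(-e^r),
\end{equation}
which is smaller than any power of $N$. We may thus assume that $T\leq M$ and that the conclusions of Proposition~\ref{prop:confine} hold.

If $A$ is large, $(1+|x|^2)p\leq F$. In the absence of outliers, the second moment matrix of $(1,x)$ under $p\nu$ is then bounded above by $T$ and below by (\ref{eq:coercive}). It stays in a compact set of positive definite matrices, which proves the bound for IS.

Now suppose that $U_0\in\mathcal{P}$ equals $V$ at every outlier, and that:
\begin{equation}
\label{eq:envelope}
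\tfrac{\lambda}{2}|x|^2-C_0(1+|x|)\leq U_0(x)\leq C_0(1+|x|^2)\qquad\text{for }|x|\leq r-a,
\end{equation}
where $C_0$ depends only on $V$. If $A$ is large enough in terms of $V$ and $C_0$, then $p\,\ell(V-U_0)\leq e^{-U_0}+p|V-U_0|\leq F$ on this ball. Therefore $L(\hat U)\leq L(U_0)\leq T\leq M$, and Proposition~\ref{prop:confine} bounds $\mathcal{E}_{\rm VS}$. In view of (\ref{eq:count}), it remains to construct $U_0$ for at most one outlier under (T), and for two under (L).

With no outlier, take $U_0=\frac{\lambda}{2}|x|^2$. With a single outlier $x_1$, take $U_0(x)=V(x_1)|x|^2/|x_1|^2$. Then (\ref{eq:envelope}) follows from (T) and $|x|\leq|x_1|$.

With two outliers, labeled so that $|x_1|\geq|x_2|$, put $u=x_1/|x_1|$, $t_j=u^\top x_j$ and $y=x_2-t_2u$. Let $h$ be the polynomial of lowest degree that interpolates $t\mapsto g(tu)$ on $\{0,t_1,t_2\}$. If $B$ is the Lipschitz constant of $g$, the first divided differences are at most $B$ in absolute value, and the second one is at most $2B/t_1$. Newton's formula gives:
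$$
|h(t)-g(0)|\leq B|t|+\frac{2B}{t_1}|t|\,|t-t_2|\leq5B|t|\qquad\text{for }|t|\leq t_1 .
$$
Define, omitting the last term if $y=0$:
$$
U_0(x)=\frac12x^\top\Lambda x+h(u^\top x)+\frac{g(x_2)-g(t_2u)}{|y|^2}\,y^\top x .
$$
The last term is at most $B|x|$ in absolute value, so (\ref{eq:envelope}) holds. Since $y^\top x_1=0$ and $y^\top x_2=|y|^2$, we have $U_0=V$ at both outliers.
\end{proof}

\subsection{Lower bounds}

Lower bounds are obtained by planting $j\leq3$ points. Let $\nu'$ be the part of the rule carried by the other $N-j$ points. Consider an event of probability at least $1/2$ for those points, on which they all satisfy $|x_k|\leq r+1$; this last requirement alone has probability tending to one. Choose $j$ balls of radius at least $r^{-C}$ in the shell $r+1<|x|<r+C$, possibly depending on $\nu'$. Each has $\pi$-mass $N^{-1-\gamma}e^{O(r)}$, and the $\binom Nj$ choices of planted indices give disjoint events. The probability that one point falls in each ball, while the others realize the given event, is therefore at least:
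\begin{equation}
\label{eq:plant}
N^{-j\gamma}e^{-Cr}.
\end{equation}
We shall also use a consequence of (\ref{eq:weight}). If $x_k$ lies within a fixed distance of $(r+a)v$, then for large $N$:
\begin{equation}
\label{eq:heavy}
\nu_kp(x_k)\geq e^{((1-\lambda)a-C)r},
\end{equation}
where $C$ does not depend on the constant $a$. Under (L), the same holds near $-(r+a)v$.

Three heavy collinear points determine the fit along their whole line. We run this line through the center of the target, and place the points so that the fit is very small all along it. A log-concave fit will then be unable to match the transverse moments.

\begin{proposition}
\label{prop:three}
Assume (L), with $g$ convex and not affine on the line $\mathbb{R}v$. For every $K$ and all large $N$, $\mathbb{P}(\mathcal{E}_{\rm VS}>K)\geq N^{-3\gamma}e^{-Cr}$. If $d\geq2$, then in fact:
$$
\mathbb{P}\big(\nabla^2\hat U\text{ has a negative eigenvalue}\big)\geq N^{-3\gamma}e^{-Cr}.
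$$
\end{proposition}

\begin{proof}
{\em Step 1: the configuration.} Let $m$ be the barycenter of $p\nu'$, and use the coordinates $x=m+tv+y$ with $y\perp v$. With probability at least $1/2$, the points of $\nu'$ lie in $|x|\leq r+1$, they alone ensure (\ref{eq:coercive}), and:
\begin{equation}
\label{eq:good}
\nu'(\mathbb{R}^d)\leq Cr^d,\qquad |m|\leq C,\qquad \int p\,d\nu'\leq C,\qquad
\int|y|^2p\,d\nu'\geq c\quad\text{if }d\geq2 .
\end{equation}
The first bound follows from Markov's inequality, since the expected $\nu'$-mass of a ball is at most its volume. The others follow from the law of large numbers. By construction, $\int y\,p\,d\nu'=0$.

Let $R=r+a$ and $\eta=r^{-d-7}$. Plant $x_1,x_2,x_3$ within distance $\eta$ of the points $m+tv$ with $t=-R$, $R$ and $R+1$, respectively. We take the constant $a$ so large that (\ref{eq:plant}) applies, that all points of $\nu'$ have $|t|\leq R$, and that $\nu_jp(x_j)\geq e^r$ for $j=1,2,3$. The rest of the argument is deterministic, and its estimates are uniform over these configurations.

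{\em Step 2: the interpolant on the line.} The convex function $G(t)=g(m+tv)$ has asymptotic slopes $b_-<b_+$ at $-\infty$ and $+\infty$. As $g$ is Lipschitz, they are finite and independent of $m$, and $G(\pm R)=\pm b_\pm R+o(r)$ uniformly for bounded $m$. By convexity, $G(R+1)-G(R)$ lies between $(G(R)-G(0))/R$ and $b_+$, so it equals $b_++o(1)$. Let $u(t)$ be the quadratic that interpolates $V(m+tv)$ at $-R,R,R+1$. Newton's formula gives, for $|t|\leq R$:
$$
u(t)=\frac12(m+tv)^\top\Lambda(m+tv)+b_+t+\frac{b_+-b_-}{4R}(R-t)^2+o(r).
$$
We claim that:
\begin{equation}
\label{eq:ridge}
cr\leq u(t)\leq Cr^2\qquad\text{for }|t|\leq R .
\end{equation}
The upper bound is clear. If $\lambda>0$, the sum of the first two terms is bounded below, and is at least $cr^2$ when $|t|\geq R/2$. The third term is nonnegative, and is at least $cr$ when $|t|\leq R/2$. If $\lambda=0$, integrability of the log-concave function $p$ forces $b_-<0<b_+$. The sum of the second and third terms then has minimum $Rb_+|b_-|/(b_+-b_-)$. This proves (\ref{eq:ridge}).

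{\em Step 3: the fit follows the interpolant.} For a function $f$, let $Jf\in\mathcal{P}$ be the polynomial in $t$ alone that agrees with $f$ at $x_1,x_2,x_3$. By Lagrange's formula:
\begin{equation}
\label{eq:lagrange}
|Jf|\leq Cr\max_j|f(x_j)|\qquad\text{for }|t|\leq R .
\end{equation}
Both $V$ and $u$ have Lipschitz constant $O(r)$ near the planted points, so $JV-u=J(V-u)=O(r^2\eta)$ for $|t|\leq R$. By (\ref{eq:ridge}), $0\leq JV\leq Cr^2$ at the points of $\nu'$. The planted points contribute nothing to $L(JV)$, hence:
$$
L(\hat U)\leq L(JV)\leq\nu'(\mathbb{R}^d)+Cr^2\int p\,d\nu'\leq Cr^{d+2}.
$$
By (\ref{eq:coercive}), it follows that:
\begin{equation}
\label{eq:gradient}
|\nabla\hat U(x)|\leq Cr^{d+3}\qquad\text{for }|x|\leq2r .
\end{equation}
At each planted point we also have $\ell(V-\hat U)\leq Cr^{d+2}e^{-r}$, so $|V-\hat U|\leq e^{-r/3}$ there for large $N$. Thus the quadratic $\hat U(m+tv)-u(t)$ is $O(r^{d+3}\eta)$ at $t=-R,R,R+1$. Lagrange's formula makes it $o(1)$ on $[-R,R]$, and so:
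\begin{equation}
\label{eq:high}
\hat U(m+tv)\geq cr\qquad\text{for }|t|\leq R .
\end{equation}
In particular $\hat U(m)\to\infty$, so $\hat U$ leaves every compact set. This proves the first assertion.

{\em Step 4: the fit is not log-concave.} Let $d\geq2$ and $Z=\int\hat q\,d\nu'$. Apply (\ref{eq:normal}) to $f-Jf$, where $f$ is $|y|^2$ or a coordinate of $y$. These polynomials vanish at the planted points, so only $\nu'$ contributes. Moreover $|Jf|\leq Cr\eta$ at the points of $\nu'$, by (\ref{eq:lagrange}). With (\ref{eq:good}), we obtain:
$$
\int|y|^2\hat q\,d\nu'\geq c-Cr\eta(1+Z),\qquad
\Big|\int y\,\hat q\,d\nu'\Big|\leq Cr\eta(1+Z).
$$
The first integral is at most $Cr^2Z$, hence $Z\geq cr^{-2}$. The second inequality then shows that the barycenter $\bar x$ of $\hat q\nu'$ lies within $Cr^3\eta$ of the segment $\{m+tv:|t|\leq R\}$. By (\ref{eq:gradient}) and (\ref{eq:high}), $\hat U(\bar x)\geq cr$. If $\hat U$ were convex, Jensen's inequality for $e^{\hat U}$ would give:
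$$
e^{cr}\leq e^{\hat U(\bar x)}\leq\frac1Z\int e^{\hat U}\hat q\,d\nu'=\frac{\nu'(\mathbb{R}^d)}{Z}\leq Cr^{d+2},
$$
which is false for large $N$.
\end{proof}

The other two exponents in Proposition~\ref{prop:upper} are attained as well. For VS, two outliers suffice when opposite tails of the target differ by more than a Gaussian can reproduce.

\begin{proposition}
\label{prop:two}
Assume (T) and fix $K$. For all large $N$, $\mathbb{P}(\mathcal{E}_{\rm IS}>K)\geq N^{-\gamma}e^{-Cr}$. If in addition $(V(-tv)-V(tv))/t\to\infty$ as $t\to\infty$, then $\mathbb{P}(\mathcal{E}_{\rm VS}>K)\geq N^{-2\gamma}e^{-Cr}$.
\end{proposition}

\begin{proof}
Plant $x_1$ within distance $1$ of $(r+a)v$, with $a$ large. By (\ref{eq:heavy}), the IS estimate of the mass tends to infinity, which gives the first bound.

For the second, also plant $x_2$ within distance $1$ of $-(r+a)v$. As $\{\mathcal{E}\leq K\}$ is a compact subset of $\mathcal{P}_+$, the functions $e^{-U}$ with $\mathcal{E}(U)\leq K$ have a common Gaussian majorant $\bar q$. By Markov's inequality we may require $\int(1+|x|)(p+\bar q)\,d\nu'\leq C$. Suppose that $\mathcal{E}_{\rm VS}\leq K$. Then (\ref{eq:normal}), with $f=1$ and $f=v^\top x$, shows that $\nu_j(p-\hat q)(x_j)$ is bounded for $j=1,2$. By (\ref{eq:heavy}), $\hat q(x_1)\geq p(x_1)/2$.

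Since $\|\hat U\|$ is bounded and $|x_1+x_2|\leq2$, we have $|\hat U(x_1)-\hat U(x_2)|\leq Cr$. Hence $\hat q(x_2)\geq e^{-Cr}p(x_1)$, which exceeds $2p(x_2)$ for large $N$ by hypothesis. Also $\nu_2\geq e^{-Cr}\nu_1$, and these constants do not depend on $a$. For $a$ large, (\ref{eq:heavy}) gives $\nu_2(\hat q-p)(x_2)\to\infty$, a contradiction.
\end{proof}

\subsection{Logistic regression}

We now apply these bounds to the main application of \cite{Roche}, in which the window is the Laplace approximation. The logistic log-likelihood is concave and Lipschitz, and its Hessian is nonzero as soon as one attribute vector is. It is therefore covered by the following statement.

\begin{theorem}
\label{thm:main}
Let $p$ be the product of a Gaussian prior with variance $\Sigma_0$ and a likelihood whose logarithm is concave, Lipschitz and twice differentiable. Let $H\neq0$ be the negative Hessian of the log-likelihood at the mode of $p$, let $\pi$ be the Laplace approximation, and put $\gamma=1/\lambda_{\max}(\Sigma_0H)$. For every sufficiently large fixed $K$:
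$$
\mathbb{P}(\mathcal{E}_{\rm IS}>K)=N^{-\gamma}e^{O(\sqrt{\log N})},\qquad
\mathbb{P}(\mathcal{E}_{\rm VS}>K)=N^{-3\gamma}e^{O(\sqrt{\log N})}.
$$
Moreover:
$$
\mathbb{P}(\text{the VS fit is improper})=
\begin{cases}
0&\text{if }d=1,\\
N^{-3\gamma}e^{O(\sqrt{\log N})}&\text{if }d\geq2.
\end{cases}
$$
\end{theorem}

\begin{proof}
In coordinates where $\pi=\mathcal{N}(0,I)$, condition (L) holds with $g$ convex and $\Lambda$ the prior precision. This matrix is similar to $(I+\Sigma_0H)^{-1}$, so $\lambda=1/(1+\lambda_{\max}(\Sigma_0H))\in(0,1)$, which gives the stated $\gamma$. Since $\nabla^2V(0)=I$, we have $v^\top\nabla^2g(0)v=1-\lambda>0$, so $g$ is not affine on $\mathbb{R}v$. An improper fit has $\mathcal{E}_{\rm VS}=\infty$. The result now follows from Propositions~\ref{prop:line}, \ref{prop:upper}, \ref{prop:three} and \ref{prop:two}.
\end{proof}

In particular, for $d\geq2$ the expected error of VS is infinite for all large $N$. This holds even if $\gamma>1$, when the importance weights have finite variance. The $1/N$ error rate in \cite{Roche} must therefore be understood in distribution.

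A vague prior makes $\gamma$ small. The factor $e^{O(\sqrt{\log N})}$ can then dominate at practical sample sizes, so the theorem should not be read as a numerical prediction. With a flat prior and an integrable posterior, Proposition~\ref{prop:three} applies with $\lambda=0$. For $d\geq2$, an improper fit then has probability at least $e^{-C\sqrt{\log N}}$, which exceeds every negative power of $N$.

Probit regression can behave differently. There, $V=V_\infty+O(1+|x|)$ with $V_\infty$ piecewise quadratic and positively homogeneous of degree two. Let $v$ minimize $V_\infty$ on the unit sphere. If $\lambda=2V_\infty(v)<1$ and $V_\infty(-v)>V_\infty(v)$, Propositions~\ref{prop:upper} and \ref{prop:two} show that gross errors of VS have probability $N^{-2\gamma}e^{O(\sqrt{\log N})}$, with $\gamma=\lambda/(1-\lambda)$.

\subsection{Capped weights}

The polynomial failure rate can be removed in the spirit of truncated IS \cite{Ionides}. Truncation does not affect the exactness of VS for Gaussian targets, which holds for any positive weights.

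\begin{proposition}
Assume (T), and run VS with the weights $\min(\nu_k,1)$. For some $K_0<\infty$, $\mathbb{P}(\mathcal{E}_{\rm VS}>K_0)\leq\exp(-N^{\lambda-o(1)})$.
\end{proposition}

\begin{proof}
For large $N$ the cap is inactive on any fixed ball, so Proposition~\ref{prop:confine} still holds. Take $U_0=\frac{\lambda}{2}|x|^2$, for which $p\,\ell(V-U_0)\leq F$ everywhere. Considering separately $|x_k|\leq\sqrt{2\log N}$ and its complement, we find $\min(\nu_k,1)F(x_k)\leq N^{-\lambda}e^{Cr}$. The argument leading to (\ref{eq:chernoff}) now gives $\mathbb{P}(L(U_0)>M)\leq\exp(-N^\lambda e^{-Cr})$.
\end{proof}

\section{Deterministic sampling}

One might hope to exclude improper fits altogether by placing the points deterministically around the Laplace approximation. For $0<\varepsilon<1$, let $\mathcal{T}_\varepsilon$ be the class of potentials $V=\frac12|x|^2+f$, where $\nabla f$ is $\varepsilon$-Lipschitz and $f$ vanishes near the origin. These targets are strongly log-concave with condition number at most $(1+\varepsilon)/(1-\varepsilon)$, and they all have Laplace approximation $\mathcal{N}(0,I)$.

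Call a finite set {\em deceptive} if some $V\in\mathcal{T}_\varepsilon$ agrees on it with a polynomial $U\in\mathcal{P}\setminus\mathcal{P}_+$. Then $L(U)=0$, so VS returns an improper fit whatever the weights. Let $N_\varepsilon(d)$ be the smallest size of a set that is not deceptive.

The obstruction is that a finite set spans too few directions, as in the theory of monotone difference schemes \cite{MW}. To quantify it, we combine a union bound in the style of \cite{JL} with the extension theorem of Wells \cite{Wells}, in the form given in \cite[Theorem~3.4]{ALM}. That theorem states that values $f_x$ and gradients $g_x$ prescribed on a set $X\subset\mathbb{R}^d$ are those of a function with $\varepsilon$-Lipschitz gradient, provided that for all $x,y\in X$:
\begin{equation}
\label{eq:wells}
f_y\leq f_x+\frac12(g_x+g_y)^\top(y-x)+\frac{\varepsilon}{4}|x-y|^2-\frac{1}{4\varepsilon}|g_x-g_y|^2 .
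\end{equation}

\begin{proposition}
\label{prop:deterministic}
For $d\geq2$, $N_\varepsilon(d)\geq(1-\varepsilon^2)^{-(d-1)/4}$. The exponent is sharp: for fixed $\varepsilon$ and $d\to\infty$,
$$
N_\varepsilon(d)=(1-\varepsilon^2)^{-d/4+o(d)}.
$$
\end{proposition}

\begin{proof}
Take $N<(1-\varepsilon^2)^{-(d-1)/4}$ points, and add the origin to form a set $X$. If $u$ is a unit vector and $v$ is uniform on the sphere, then $1-(u^\top v)^2$ has the ${\rm Beta}(\frac{d-1}{2},\frac12)$ law, whose distribution function at $s$ is at most $s^{(d-1)/2}$. Since $X$ has at most $N^2$ unordered pairs, some unit vector $v$ satisfies $|v^\top(x-y)|<\varepsilon|x-y|$ for all distinct $x,y\in X$.

Prescribe on $X$ the values and gradients of $-\frac12(v^\top x)^2$. For a quadratic, $f_y=f_x+\frac12(g_x+g_y)^\top(y-x)$, so (\ref{eq:wells}) holds strictly for distinct points. By continuity, it remains true if we also prescribe zero values and gradients on a small ball around the origin. The extension $f$ gives a potential in $\mathcal{T}_\varepsilon$ that agrees on $X$ with $\frac12|x|^2-\frac12(v^\top x)^2\notin\mathcal{P}_+$. This proves the lower bound.

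Conversely, fix $\varepsilon_1\in(\varepsilon,1)$ and split $\mathbb{R}^d$ into two orthogonal subspaces whose dimensions differ by at most one. The unit sphere of $\mathbb{R}^k$ can be covered by $(1-\varepsilon_1^2)^{-k/2+o(k)}$ caps of angular radius $\arccos\varepsilon_1$ \cite{Rogers}. Let $S_1,S_2$ be the centers of such coverings in the two subspaces, and set:
$$
X=\{js/d:\ s\in S_1\cup S_2,\ j\in\mathbb{Z},\ |j|\leq d\}.
$$
Given a unit vector $v$ with components $v_1,v_2$, choose $s_i\in S_i$ with $s_i^\top v_i\geq\varepsilon_1|v_i|$. Rounding down the lengths of $|v_1|s_1$ and $-|v_2|s_2$ yields $x,y\in X$ such that:
\begin{equation}
\label{eq:direction}
|x-y|\leq1,\qquad v^\top(x-y)\geq\varepsilon_1-2/d .
\end{equation}
Consider the points obtained by moving an element of $X$ by $\pm1/d$ along a coordinate axis. There are at most $(1-\varepsilon_1^2)^{-d/4+o(d)}$ of them. Suppose that $V\in\mathcal{T}_\varepsilon$ agrees with $U\in\mathcal{P}$ at these points. Central differences give the partial derivatives of $U$ on $X$ exactly, and those of $V$ to within $\varepsilon/(2d)$. Therefore:
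$$
|(\nabla^2U-I)(x-y)|\leq\varepsilon|x-y|+\varepsilon/\sqrt d\qquad\text{for }x,y\in X.
$$
If $\nabla^2U$ had a unit eigenvector $v$ with nonpositive eigenvalue, the left side would be at least $|v^\top(x-y)|$, contradicting (\ref{eq:direction}) for large $d$. The set is thus not deceptive, and we conclude by letting $\varepsilon_1\downarrow\varepsilon$.
\end{proof}

For example, in dimension $34$, the largest considered in \cite{Roche}, every rule with at most $17000$ points fails on some target of condition number at most $11$. With polynomially many points, failure already occurs at condition number $1+O(\sqrt{(\log d)/d})$.

The lower bound concerns any method that uses fixed points and is exact for Gaussians, even one that evaluates gradients. Indeed, for $0<s<1$, the potential $\frac12|x|^2+sf$ cannot be distinguished at the points from that of a Gaussian with variance $1/(1-s)$ along $v$. The reported variance is thus unbounded over $\mathcal{T}_\varepsilon$, whereas the true one is at most $1/(1-\varepsilon)$ by the Brascamp-Lieb inequality \cite{BL}.

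\section{Conclusion}

VS interpolates the target at heavily weighted points, and this explains both its robustness and its failures. With a Gaussian prior and a Lipschitz concave log-likelihood, two outliers can always be interpolated at bounded cost, while three can exclude every integrable fit. The probability of a gross error is consequently the cube of that of IS, up to subpolynomial factors. In dimension two or more, the probability of obtaining no estimate has the same order, and capping the weights makes it stretched exponential.

Several questions remain open. Our probability estimates hold in fixed dimension and concern large error thresholds only. For tails of probit type, we have determined the exponent of gross errors, but this gives only an upper bound on the probability of an improper fit. Finally, Proposition~\ref{prop:deterministic} gives the sharp rate for avoiding deceptive sets, which is necessary for VS to be proper on all of $\mathcal{T}_\varepsilon$. We do not know whether a rule of that size is also sufficient.

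\end{document}
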